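# An elementary proof of the asymptotics for sample buffered probability of exceedance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mafusalov, Shapiro and Uryasev proved three properties of the sample estimate of the buffered probability of exceedance (bPOE) of an integrable random variable. For thresholds between the mean and the essential supremum, the estimate from an iid sample is locally uniformly consistent, and its bias is negative and monotone in the sample size. It is also asymptotically normal if the associated quantile is unique and the upper tail has a finite second moment. We give a short, self-contained proof of this theorem. It is based on one supporting line of the sample objective, and it uses only the scalar law of large numbers and the scalar central limit theorem. Atoms need no separate treatment.

*Keywords:* Buffered probability of exceedance; Conditional Value-at-Risk; Sample average approximation; Convexity; Central limit theorem

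## 1. Introduction

The probability that a random loss exceeds a threshold says how often large losses occur, but not how large they are. The *Buffered Probability of Exceedance* (bPOE) takes their size into account: it is the mass of the upper tail whose mean equals the threshold. It is thus obtained by inverting the Conditional Value-at-Risk (CVaR) of Rockafellar and Uryasev (2000). The concept grew out of the buffered failure probability of Rockafellar and Royset (2010). Its expression as the minimum of a convex function of one variable is due to Norton and Uryasev (2014) and Mafusalov and Uryasev (2018).

The sample version of this minimum is the subject of Theorem 2.1 in Mafusalov, Shapiro, and Uryasev (2018), the main result of that paper. Their proof, the only one known to us, combines the minimization formula with three general results from Shapiro, Dentcheva, and Ruszczyński (2014). Consistency comes from a uniform law of large numbers, followed by inversion of the sample CVaR. The bias comes from a proposition on sample average approximations. Normality comes from Theorem 5.7 of that book, which rests on a central limit theorem in a space of continuous functions, directional differentiability of the minimum functional, and a functional Delta Theorem.

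More elementary arguments exist for CVaR at a fixed level, and they are the closest work to ours. Wei and Zitikis (2023) bound the linearization error by a product of errors of the sample distribution function and the sample quantile. They deduce normality when the distribution function is continuous and strictly increasing at the quantile. Gribkova, Wang, and Zitikis (2025) allow an atom there, using the Kolmogorov–Smirnov rate and consistency of the sample quantile. To reach bPOE from these results, one still has to invert the sample CVaR.

This paper derives both consistency and normality from one estimate, inequality (2.10) below. It follows from the bound $[y]_+\ge wy$, $w\in\{0,1\}$, and the law of large numbers at three points. The same bound proves the minimization formula, so that formula is not assumed. The argument involves no sample quantile, sample minimizer, empirical process or inversion of the sample CVaR.

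The individual devices are known, and our contribution is their combination. The randomized tail indicator is the Neyman–Pearson device from the theory of CVaR (see Acerbi & Tasche, 2002). Localization by convexity is as in Hjort and Pollard (1993, Lemma 2); see also Haberman (1989) and Niemiro (1992). Linearization of a sample objective at the true solution is used by Guigues, Juditsky, and Nemirovski (2017). The leave-one-out argument for the bias is that of Mak, Morton, and Wood (1999), and the passage from pointwise to uniform convergence of monotone functions is Pólya's.

Section 2 gives the definitions, the theorem and its proof, followed by two extensions. Section 3 illustrates the construction on a distribution with atoms.

## 2. Consistency, bias and normality of the sample estimate

Let $X$ be a random variable with $\mathbb E|X|<\infty$ and distribution function $F$. Write $\mu:=\mathbb E[X]$, $M:=\operatorname{ess\,sup}(X)\le+\infty$ and $[y]_+:=\max\{y,0\}$. The quantile function
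$$Q(u):=\inf\{t:F(t)\ge u\},\qquad u\in(0,1),$$
is nondecreasing and left continuous. The $\alpha$-quantiles of $X$ form the interval $[Q(\alpha),Q(\alpha+)]$, and the quantile is *unique* if this interval is a point. We use the standard integral form of CVaR,
$$\mathsf{CVaR}_\alpha(X)=\frac1{1-\alpha}\int_\alpha^1Q(u)\,du,\qquad\alpha\in[0,1).\tag{2.1}$$

This average is continuous in $\alpha$, equals $\mu$ at $\alpha=0$, and tends to $M$ as $\alpha\uparrow1$. It increases strictly until $Q$ is constant on $(\alpha,1)$, that is, until it reaches $M$. Hence for $\mu\le x<M$ there is exactly one $\alpha\in[0,1)$ with
$$\int_\alpha^1\big(Q(u)-x\big)\,du=0,\tag{2.2}$$
and bPOE is defined by $\bar p_x(X):=1-\alpha$. It is continuous and decreasing in $x\in[\mu,M)$. For nonconstant $X$ it is extended by $1$ for $x<\mu$ and by $0$ for $x\ge M$.

If $\mu<x<M$, then $\alpha>0$ and $Q(\alpha)<x$. Indeed, $Q(\alpha)\ge x$ and (2.2) would force $Q=x$ on $(\alpha,1)$, and so $M=x$. For such $x$ we can therefore put
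$$\bar a:=1/\big(x-Q(\alpha)\big)>0.$$

Let $X^1,X^2,\dots$ be independent copies of $X$. For all real $a$ define
$$\Psi(a,X):=[1+a(X-x)]_+,\qquad\psi(a):=\mathbb E[\Psi(a,X)],\qquad\hat\psi_N(a):=\frac1N\sum_{j=1}^N\Psi(a,X^j).$$
These functions are convex in $a$. The estimator of Mafusalov, Shapiro, and Uryasev (2018) is
$$\hat p_N(x):=\begin{cases}\inf_{a\ge0}\hat\psi_N(a)&\text{if }x<\max\{X^1,\dots,X^N\},\\0&\text{otherwise.}\end{cases}\tag{2.3}$$
It is nonincreasing in $x$, and $0\le\hat p_N(x)\le\hat\psi_N(a)$ for every $a\ge0$. In particular, $\hat p_N(x)\le\hat\psi_N(0)=1$.

**Theorem 2.1** (Mafusalov, Shapiro, & Uryasev, 2018). *Let $\mathbb E|X|<\infty$.*

*(i) If $\mu<c\le d<M$, then with probability one (w.p.1)*
$$\sup_{x\in[c,d]}\big|\hat p_N(x)-\bar p_x(X)\big|\to0.\tag{2.4}$$

*(ii) If $\mu\le x<M$, then for every $N\ge1$*
$$\mathbb E[\hat p_N(x)]\le\mathbb E[\hat p_{N+1}(x)]<\bar p_x(X).\tag{2.5}$$

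*(iii) If $\mu<x<M$, the quantile of level $\alpha=1-\bar p_x(X)$ is unique, and $\sigma^2(x):=\operatorname{Var}[\Psi(\bar a,X)]$ is finite, then*
$$\hat p_N(x)=\frac1N\sum_{j=1}^N\big[1+\bar a(X^j-x)\big]_++o_p(N^{-1/2}),\tag{2.6}$$
*and $N^{1/2}\big(\hat p_N(x)-\bar p_x(X)\big)$ has the limiting distribution $\mathcal N(0,\sigma^2(x))$.*

**Proof.** The assertions depend only on the law of the sample. We may therefore take $X=Q(U)$ and $X^j=Q(U^j)$, where $U,U^1,U^2,\dots$ are independent and uniform on $(0,1)$.

*The supporting line.* Fix $x\in(\mu,M)$, write $p:=\bar p_x(X)$, and put
$$W:=\mathbf 1\{U>\alpha\},\qquad Z:=W(X-x).$$
Then $\mathbb E[W]=p$, and $\mathbb E[Z]=0$ by (2.2). Since $[y]_+\ge Wy$,
$$\Psi(a,X)\ge W+aZ\quad\text{for all real }a,\text{ with equality at }a=\bar a.\tag{2.7}$$
Equality holds because $1+\bar a(X-x)=\bar a\big(Q(U)-Q(\alpha)\big)$ is nonnegative when $W=1$ and nonpositive when $W=0$. Let $\bar Z_N$ be the sample mean of the copies of $Z$. Taking expectations and sample means in (2.7) gives
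$$\psi(a)\ge p=\psi(\bar a),\tag{2.8}$$
$$\hat\psi_N(a)\ge\hat\psi_N(\bar a)+(a-\bar a)\bar Z_N.\tag{2.9}$$

Call $h>0$ *admissible* if both $\psi(\bar a-h)$ and $\psi(\bar a+h)$ exceed $p$. For such $h$, the strong law of large numbers shows that, w.p.1 for all large $N$, we have $\hat\psi_N(\bar a\pm h)>\hat\psi_N(\bar a)$ and some observation exceeds $x$. Convexity then gives $\hat\psi_N(a)>\hat\psi_N(\bar a)$ for $|a-\bar a|\ge h$. Applying (2.9) for $|a-\bar a|\le h$, we obtain
$$0\le R_N:=\hat\psi_N(\bar a)-\hat p_N(x)\le h\,|\bar Z_N|\qquad\text{w.p.1 for all large }N.\tag{2.10}$$

*Assertion (i).* The variable $X-x$ takes each sign with positive probability, so $\psi(a)\ge\mathbb E[a(X-x)]_+\to\infty$ as $|a|\to\infty$. Thus every large $h$ is admissible. Since $\bar Z_N\to0$ and $\hat\psi_N(\bar a)\to p$ w.p.1, inequality (2.10) gives $\hat p_N(x)\to\bar p_x(X)$ w.p.1.

Given an integer $m\ge1$, choose a finite grid in $[c,d]$, containing $c$ and $d$, such that $\bar p_x(X)$ drops by at most $1/m$ between neighboring points. Both functions in (2.4) are nonincreasing, so the supremum there is at most $1/m$ plus the largest error on the grid. Let $N\to\infty$ and then $m\to\infty$.

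*Assertion (ii).* For $x>\mu$ we have $\hat p_N(x)\le\hat\psi_N(\bar a)$, and the right side has mean $p$. The inequality is strict when all observations exceed $x$, because then $\hat\psi_N(\bar a)>1$. For $x=\mu$ we have $\hat p_N(x)\le1=\bar p_x(X)$, and this is strict when no observation exceeds $x$. Each event has positive probability, so $\mathbb E[\hat p_N(x)]<\bar p_x(X)$ for every $N$.

Next, let $\hat\psi_N^{(i)}$ and $\hat p_N^{(i)}$ be computed from $X^1,\dots,X^{N+1}$ with $X^i$ omitted. For every $a\ge0$,
$$\frac1{N+1}\sum_{i=1}^{N+1}\hat p_N^{(i)}(x)\le\frac1{N+1}\sum_{i=1}^{N+1}\hat\psi_N^{(i)}(a)=\hat\psi_{N+1}(a).$$
The left side vanishes if no observation exceeds $x$. So it is at most $\hat p_{N+1}(x)$ in both cases of (2.3). Taking expectations completes the proof of (2.5).

*Assertion (iii).* Suppose that $a>0$ and $\psi(a)=p$. Then (2.7) is an equality w.p.1 at this $a$. With $t:=x-1/a$, it reads $[Q(U)-t]_+=W\big(Q(U)-t\big)$. Hence $Q\le t$ almost everywhere on $(0,\alpha)$ and $Q\ge t$ almost everywhere on $(\alpha,1)$, so $t$ is an $\alpha$-quantile. Uniqueness gives $t=Q(\alpha)$, that is, $a=\bar a$. In view of (2.8), every $h\in(0,\bar a)$ is therefore admissible.

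The centered variable $Z=\big(\Psi(\bar a,X)-W\big)/\bar a$ has finite variance. By (2.10) and Chebyshev's inequality, for every $\varepsilon>0$,
$$\limsup_{N\to\infty}\operatorname{Prob}\big(N^{1/2}|R_N|>\varepsilon\big)\le h^2\,\mathbb E[Z^2]/\varepsilon^2.$$
Letting $h\downarrow0$ proves (2.6). The summands in (2.6) are iid with mean $p$ and variance $\sigma^2(x)$, so the central limit theorem gives the stated limit. $\square$

**Remark 1.** If $X$ is integrable and not constant, then (2.4) holds with the supremum taken over all $x\in\mathbb R$. Let $\kappa:=\operatorname{Prob}(X=M)$, and let $\hat\kappa_N$ be the fraction of observations equal to $M$. By (2.3),
$$\hat p_N(c)\le\hat p_N(x)\le1\quad(x\le c),\qquad\hat\kappa_N\le\hat p_N(x)\le\hat p_N(d)\quad(d\le x<M).$$
For $x\ge M$ both the estimate and bPOE vanish. Also, $\mathsf{CVaR}_\alpha(X)<M$ exactly when $\alpha<1-\kappa$, so $\bar p_x(X)$ decreases from $1$ to $\kappa$ on $[\mu,M)$. By (i) and the convergence $\hat\kappa_N\to\kappa$, the upper limit of the supremum over $\mathbb R$ is w.p.1 at most $\max\{1-\bar p_c(X),\ \bar p_d(X)-\kappa\}$. This bound tends to zero along sequences $c\downarrow\mu$ and $d\uparrow M$.

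**Remark 2.** Keep the assumptions of (iii), except for uniqueness of the quantile. The argument that gave $Q(\alpha)<x$ also gives $Q(\alpha+)<x$. Put $a_1:=\bar a$ and $a_2:=1/\big(x-Q(\alpha+)\big)$. Then (2.7) is an equality for $a\in[a_1,a_2]$, and $\psi(a)>p$ for all other $a>0$. Using the points $a_1-h$ and $a_2+h$ in place of $\bar a\pm h$, the same proof yields
$$\hat p_N(x)=\bar W_N+\min\{a_1\bar Z_N,\ a_2\bar Z_N\}+o_p(N^{-1/2}),$$
where $\bar W_N$ is the sample mean of the copies of $W$. This is an explicit form of the asymptotics in Remark 2 of Mafusalov, Shapiro, and Uryasev (2018).

## 3. Illustration for a two-point distribution

Let $X=1$ with probability $r\in(0,1/2)$ and $X=-1$ otherwise, and take $x=0$. Then $\bar p_0(X)=2r$, the quantile $Q(1-2r)=-1$ is unique, and $\bar a=1$.

This example shows why $W$ is defined through $U$. The choices $W=\mathbf 1\{X>-1\}$ and $W=\mathbf 1\{X\ge-1\}$ also give supporting lines at $\bar a$, but their slopes have the nonzero means $r$ and $2r-1$. The indicator $\mathbf 1\{U>1-2r\}$ takes exactly the part of the atom at $-1$ that centers the slope. This is what makes $\bar Z_N$ in (2.10) of order $N^{-1/2}$.

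If $\hat r_N$ is the fraction of observations equal to $1$, then $\hat\psi_N(a)=\hat r_N(1+a)+(1-\hat r_N)[1-a]_+$ for $a\ge0$. Consequently
$$\hat p_N(0)=\min\{1,2\hat r_N\},\qquad R_N=[2\hat r_N-1]_+,\qquad\sigma^2(0)=4r(1-r).$$
A direct calculation gives $\mathbb E[\hat p_2(0)]=\mathbb E[\hat p_3(0)]=2r-r^2$. Hence the first inequality in (2.5) cannot be made strict in general.
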